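\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Privacy Dichotomy for Symmetric Fourier Kernels\\ in Quantum Machine Learning, Assuming Sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once the snapshots of a quantum model have leaked, the privacy of its input rests on the data encoding, whose kernel also governs what the model can learn. This leads to the question: \emph{Which kernels can be realized by a private encoding?} We answer it for symmetric Fourier kernels on $d$ angles, a class of shift- and permutation-invariant kernels that contains the Gaussian kernel, polynomial kernels and the fidelity kernel of phase states. Inputs are uniformly random, and an encoding must match the kernel on all pairs of inputs to within $d^{-\Omega(1)}$. The answer depends only on the \emph{order} of the kernel, which is the lowest degree of a nonconstant term.

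For order one or two, we prove unconditionally that every encoding is breached. A polynomial-time attacker who can estimate inner products of features recovers the input to any constant accuracy, up to periodicity and, for order two, a common shift. The encoding may have any dimension and any frequencies, and may use cryptography. For order three or more, assuming that sparse learning parity with noise (LPN) is hard for quantum computers, we construct a trainable variational circuit with the prescribed kernel against which every efficient attacker's coordinate errors are asymptotically uniform. Under this assumption, quantum and classical encodings can protect exactly the same kernels in the class. Finally, no nonconstant kernel in the class can be protected from an attacker who already knows a constant fraction of the coordinates.
\end{abstract}

\section{Introduction}

Federated learning lets clients train a shared model by sending gradients in place of data \cite{mcmahan}. For classical networks the data can often be reconstructed from those gradients \cite{zhu}, and variational quantum circuits (VQCs) have been proposed as a safer alternative \cite{kumar}.

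Heredge et al.\ \cite{heredge} split an attack on a VQC into two stages. The attacker first extracts a \emph{snapshot}, the vector of expectation values of the encoded state on the dynamical Lie algebra (DLA) of the ansatz, and then inverts it. They argue that the small DLAs associated with trainability expose the snapshot, so that protection has to come from the encoding. As candidates they suggest encodings that are hard to simulate or have exponentially high frequencies. They leave open whether an encoding can resist inversion and still be useful, and for which learning problems.

The model is linear in its snapshot, so the usefulness of an encoding is naturally described by its kernel \cite{schuld}. A kernel has many approximate realizations, and a designer may pick whichever is hardest to invert. We therefore put the open problem as follows: \emph{Given the kernel that a learning task calls for, is there any encoding, classical or quantum, that realizes it and keeps the input private?}

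Earlier results concern particular encodings or other notions of privacy. The efficient inversions in \cite{heredge} require a product structure with few inputs per factor, and the general method given there is exponential grid search. The attack in \cite{papadopoulos} is numerical. Differentially private training \cite{sedrakyan} obtains its guarantee from calibrated noise. Carlini et al.\ \cite{carlini} give distinguishing attacks on general instance encodings, and note that these do not rule out privacy against reconstruction. For \emph{random} measurements, a boundary between degree two and degree three is familiar: phase retrieval is efficiently solvable \cite{phaselift}, while planted constraint problems and single-index models with no signal below degree three resist statistical-query algorithms \cite{fpv,damian}. Noisy periodic features can also be cryptographically hard to invert \cite{song}. Algorithms for random measurements do not answer our question, because the designer of an encoding can spend its approximation error on defeating them.

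We show that the same boundary holds when the designer may use \emph{any} feature map. Table~\ref{tab:summary} lists the results. The main one, Theorem~\ref{thm:attack}, is an attack on every realization of a kernel of order at most two. Theorem~\ref{thm:private} gives the matching private realization for all higher orders. For example, write $S=\frac1d\sum_j\cos(x_j-y_j)$. Assuming sparse LPN, a polynomial kernel $\sum_k a_kS^k$ with $a_k\ge0$ has a private realization if and only if $a_1=a_2=0$. Unconditionally, the Gaussian kernel has no efficient private realization. These statements concern uniform inputs and approximation on all pairs, and Sec.~\ref{sec:future} discusses both restrictions.

\begin{table}[t]
\centering
\begin{tabular}{|p{3.1cm}|p{6.9cm}|p{4.2cm}|}
\hline
\textbf{Kernel} & \textbf{Outcome} & \textbf{Requirements}\\ \hline\hline
Order one & Every realization reveals the input up to periodicity (Theorem~\ref{thm:attack}) & Kernel access\\ \hline
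Order two & The same, up to a common shift (Theorem~\ref{thm:attack}) & Kernel access\\ \hline
Order three or more & Some trainable VQC realizes it privately (Theorem~\ref{thm:private}) & Sparse LPN\\ \hline
Any order & Every realization reveals the input up to periodicity (Corollary~\ref{cor:hint}) & Kernel access and a constant fraction of the coordinates\\ \hline
\end{tabular}
\caption{Results for symmetric Fourier kernels, uniform inputs and realizations with uniform error $d^{-\Omega(1)}$. The attacks take polynomial time and reach any constant mean-square accuracy.}
\label{tab:summary}
\end{table}

Sec.~\ref{sec:framework} gives the definitions. Sec.~\ref{sec:attack} proves the attack, and Sec.~\ref{sec:private} constructs the private encodings. Sec.~\ref{sec:discussion} discusses consequences and limits, and Sec.~\ref{sec:conclusion} concludes.

\section{General Framework}\label{sec:framework}

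\subsection{Feature Maps of Variational Quantum Circuits}

An input is a vector of angles $x\in\T^d$, where $\T=\mathbb R/2\pi\Z$. We use the metric
\[
\dist(x,y)^2=\frac1d\sum_{j}|e^{ix_j}-e^{iy_j}|^2 .
\]
A VQC prepares a state $\rho(x)$ and outputs $y_\theta(x)=\Tr(U(\theta)^\dagger OU(\theta)\rho(x))$. It is a Lie algebra supported ansatz (LASA) if $iO$ lies in the DLA of $U$ \cite{fontana}. Its output is then linear in the snapshot $(\Tr B_a\rho(x))_a$, where the $iB_a$ form an orthonormal basis of the DLA.

A \emph{feature map} is a measurable map $\Phi$ from $\T^d$ to a separable real Hilbert space. A VQC supplies three, each suitably normalized: the snapshot, the gradient $\nabla_\theta y_\theta(x)$, and the state $\rho(x)$ with the Hilbert--Schmidt inner product.

\subsection{Kernel Framework}

For an integer $h$ and $t\in\T^d$, put $R_h(t)=\frac1d\sum_je^{iht_j}$.

\begin{definition}[Symmetric Fourier Kernel]
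Let $H=-H$ be a finite set of nonzero integers. A \emph{pattern} is a finite, possibly empty, tuple $\mathbf h=(h_1,\dots,h_k)$ over $H$, of length $|\mathbf h|=k$. A symmetric Fourier kernel is
\begin{equation}
\kappa(x-y)=\sum_{\mathbf h}p(\mathbf h)\prod_{l=1}^{|\mathbf h|}R_{h_l}(x-y).
\end{equation}
Here $p$ is a probability distribution that is independent of $d$, is not concentrated on the empty pattern, and satisfies $p(-\mathbf h)=p(\mathbf h)$ and $\E_p|\mathbf h|^2<\infty$. The \emph{order} of $\kappa$ is the least length of a nonempty pattern of positive weight.
\end{definition}

Since $S=(R_1+R_{-1})/2$, the kernel $S^k$ has order $k$. The Gaussian kernel $\exp(-\lambda\dist^2/2)=e^{\lambda(S-1)}$ has order one. It is the projected quantum kernel \cite{huang} of ordinary angle encoding. The fidelity kernel of the phase states $d^{-1/2}\sum_je^{ix_j}|j\rangle$ is $|R_1|^2$, of order two.

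\begin{definition}[Realization]
A sequence of feature maps \emph{realizes} $\kappa$ with error $\delta=d^{-\Omega(1)}$ if
\[
|\ip{\Phi(x)}{\Phi(y)}-\kappa(x-y)|\le\delta\qquad\text{for all }x,y\in\T^d .
\]
\end{definition}

We have $\kappa(t)=\sum_{w\in\Z^d}q_we^{iw\cdot t}$, where $q$ is the law of $w=\sum_lh_le_{j_l}$ for $\mathbf h\sim p$ and independent uniform indices $j_l$. The \emph{ideal map} $\Psi(x)=(\sqrt{q_w}\cos w\cdot x,\ \sqrt{q_w}\sin w\cdot x)_w$ realizes $\kappa$ exactly. Its Fourier coefficients are orthogonal, with squared norms $q_w$. From $|1-e^{iw\cdot t}|\le\sum_l|h_l|\,|1-e^{it_{j_l}}|$ we obtain, for every realization,
\begin{equation}\label{eq:cont}
\|\Phi(x)-\Phi(y)\|\le C_\kappa\dist(x,y)+2\sqrt\delta .
\end{equation}
Throughout, $C_\kappa$ denotes constants that depend only on $\kappa$.

\subsection{Input Privacy Definitions}

\begin{definition}[Kernel Access]
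An attacker has \emph{kernel access} to $\Phi$ and a vector $z$ if it can estimate $\ip{\Phi(y)}{\Phi(y')}$ and $\ip{z}{\Phi(y)}$ to any inverse-polynomial accuracy in polynomial time, for uniformly random $y,y'$ known to it.
\end{definition}

An attacker who holds a polynomial-dimensional snapshot or gradient and can run the encoding circuit has kernel access, provided the normalization is polynomially bounded. This is the quantum-assisted setting of \cite{heredge}. By the swap test, the same is true of an attacker who holds polynomially many copies of $\rho(x)$ and can run the circuit. We call a realization \emph{efficient} if its public description and the released features give kernel access in quantum polynomial time.

\begin{definition}[Private Realization]\label{def:private}
An efficient realization, possibly drawn at random, is \emph{private} if the following holds for uniform $x$. Whenever a polynomial-size quantum circuit receives the description of $\Phi$ and the features $\Phi(x)$ and outputs $\hat x\in\T^d$, we have $R_h(\hat x-x)\to0$ in probability for every fixed integer $h\ne0$.
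\end{definition}

By Weyl's criterion, this says that the errors $\hat x_j-x_j$ become uniformly distributed on the circle, as they do for a blind guess. At the other extreme, $\Re R_h(\hat x-x)\approx1$ means that $x$ has been recovered modulo $2\pi/h$ in mean square. If $|R_h(\hat x-x)|\approx1$, the same holds after adding one common angle to all coordinates.

\section{Inversion of Kernels of Order One and Two}\label{sec:attack}

\begin{theorem}[Inversion of Every Realization]\label{thm:attack}
Let $\kappa$ be a symmetric Fourier kernel of order $s\le2$, and let $h$ be an entry of a pattern of length $s$ and positive weight. For all $c,\epsilon>0$ there are $\zeta>0$ and a polynomial-time algorithm with the following property. Let $\Phi$ be any realization of $\kappa$ with error $d^{-c}$, let $x$ be uniform, and let $\|z-\Phi(x)\|\le\zeta$. Given kernel access to $\Phi$ and $z$, the algorithm outputs $\hat x$ such that
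\[
|R_h(\hat x-x)|\ge1-\epsilon
\]
with probability $1-e^{-\Omega(d)}$. If $s=1$, the bound holds for $\Re R_h(\hat x-x)$.
\end{theorem}

The difficulty is that at a random $y$, the informative part of $\kappa(x-y)$ has size about $d^{-s/2}$. This can be far below the error $d^{-c}$, which the designer controls. We use the fact that the perturbed kernel is still an inner product to constrain the low-degree parts of $\Phi$. The attacker then discards a small subspace, outside which those parts act like the ideal ones.

\subsection{Review of Analytic Tools}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

\begin{fact}[Gaussian hypercontractivity \cite{janson}]\label{f:hyper}
A Hilbert-valued polynomial $Y$ of degree $k$ in Gaussian variables satisfies $\|Y\|_{L^u}\le(u-1)^{k/2}\|Y\|_{L^2}$ for $u\ge2$.
\end{fact}

\begin{fact}[Concentration on the torus \cite{ledoux}]\label{f:conc}
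A real function that is $K$-Lipschitz for $\dist$ has variance at most $K^2/d$, also when some coordinates are held fixed. The $t$-neighborhood of a set of measure at least $1/2$ has measure $1-e^{-\Omega(t^2d)}$.
\end{fact}

\begin{fact}[Noncommutative Grothendieck inequality \cite{haagerup}]\label{f:ncg}
Let $\beta$ be a bilinear form on real square matrices with $|\beta(Q,Q')|\le\eta$ for all orthogonal $Q,Q'$. Then there is $\sigma\succeq0$ of trace one such that $|\beta(B,B')|\le16\eta\,N_\sigma(B)N_\sigma(B')$, where $N_\sigma(B)^2=\Tr\sigma(B\tp B+BB\tp)$.
\end{fact}

This real form follows from the usual one: the complexification of $\beta$ has norm at most $4\eta$, and $\sigma$ is the real part of the average of the four resulting states.

\begin{fact}[Operator Cauchy--Schwarz inequalities \cite{pisier}]\label{f:cs}
For finite families of real rectangular matrices,
\begin{align}
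\Big\|\sum_aA^a\otimes Z^a\Big\|^2&\le\Big\|\sum_aA^a(A^a)\tp\Big\|\,\Big\|\sum_a(Z^a)\tp Z^a\Big\|,\label{eq:cs1}\\
\Big\|\sum_aA^a\otimes Z^a\Big\|^2&\le\Big\|\sum_aA^a\otimes A^a\Big\|\,\Big\|\sum_aZ^a\otimes Z^a\Big\|.\label{eq:cs2}
\end{align}
\end{fact}

Let $V$ be a Euclidean space of dimension $O(d)$, and let $T$ be a linear map from $V^{\otimes n}$ to matrices on $V$. For $I\subseteq[n]$, the \emph{flattening} $T_{[I]}$ rearranges the entries of $T$ into one matrix. Its rows are indexed by the output row and the input indices in $I$. Its columns are indexed by the output column and the other input indices.

\begin{fact}[Iterated noncommutative Khintchine inequality \cite{hp,chaos}]\label{f:nck}
For independent standard Gaussian vectors $g_1,\dots,g_n\in V$,
\[
\E\|T(g_1\otimes\dots\otimes g_n)\|=O_n(\log^{n/2}d)\max_{I\subseteq[n]}\|T_{[I]}\| .
\]
\end{fact}

\subsection{Low-Degree Structure of a Realization}

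Let $\nu=|H|$ and $V=\mathbb R^{\nu d}$. Let $\xi(x)\in V$ list the functions $\sqrt2\cos hx_j$ and $\sqrt2\sin hx_j$ for $j\in[d]$ and $0<h\in H$. In a suitable orthonormal basis of the complexification of $V$,
\[
\xi(x)=\sum_{j\in[d],\,h\in H}e^{ihx_j}e_{j,h}.
\]
Let $\Xi_n(x)$ be $\xi(x)^{\otimes n}$ with all entries that repeat a coordinate $j$ set to zero. Since $\E\,\Xi_n\Xi_n\tp\preceq n!\,I$, every linear map $T$ into a Hilbert space satisfies
\begin{equation}\label{eq:l2}
\E\|T\Xi_n\|^2\le n!\,\|T\|_F^2 .
\end{equation}

Put $\Phi_0=\E\Phi$ and $F_n=\frac1{n!}\E[\Phi\,\Xi_n\tp]$. The map $F_n$ is symmetric in its $n$ inputs. The function $F_n\Xi_n$ is the orthogonal projection of $\Phi$ onto the span of the entries of $\Xi_n$, and its mean square is $n!\|F_n\|_F^2$. Let $\Gamma_k(F_n)$ be the partial trace of $F_n\tp F_n$ over $n-k$ factors.

Define $G_n$ in the same way from the ideal map $\Psi$. By permutation symmetry, $q_w\le\binom dn^{-1}$ when $w$ has $n$ nonzero entries. Hence
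\begin{equation}\label{eq:ideal}
\|G_n\|^2=O(d^{-n}),\qquad\|\Gamma_k(G_n)\|=O(d^{-k}).
\end{equation}

Assume $c\le1$ without loss of generality. Fix a constant $D\ge2$, to be chosen in terms of $\epsilon$, and set
\[
\alpha=d^{-c/(32D+16)},\qquad r=\lceil\alpha^4d\rceil .
\]
In this section $1\le n\le D$, and constants in $O(\cdot)$ may depend on $\kappa$, $c$ and $D$. The next two lemmas hold for every realization with error $O(d^{-c/2})$.

\begin{lemma}[Transfer to Gaussian Inputs]\label{l:transfer}
Let $g=g_1\otimes\dots\otimes g_n$, with independent standard Gaussian factors in $V$. Let $g'$ have the same law, and be coupled to $g$ in any way. Then
\[
\E\,|\ip{F_ng}{F_ng'}-\ip{G_ng}{G_ng'}|=O(\alpha^8).
\]
\end{lemma}

\begin{proof}
Let $\delta=\Theta(d^{-c/2})$ bound the error. For $v\in V$ with blocks $v_j\in\mathbb R^\nu$, define
\[
\Phi[v]=\E_y\Big[\Phi(y)\prod_j\big(1+\ip{v_j}{\xi_j(y)}\big)\Big]=\Phi_0+\sum_{k\ge1}F_kv^{\otimes k},
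\]
and define $\Psi[v]$ likewise. On the cube $\|v\|_\infty\le1/(2\nu)$ the product is a probability density. Therefore $|\ip{\Phi[v]}{\Phi[v']}-\ip{\Psi[v]}{\Psi[v']}|\le\delta$ for $v,v'$ in that cube.

Put $\tau=\delta^{1/(2n+1)}$ and average over independent signs $\varepsilon_l$:
\[
Y_\Phi=\frac1{n!\,\tau^n}\,\E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_n\,\Phi\Big[\tau\sum_l\varepsilon_lg_l\Big]\Big].
\]
Terms of degree below $n$ vanish, and the term of degree $n$ is $F_ng$. For $v\sim N(0,n\tau^2I)$, the terms $F_kv^{\otimes k}$ are orthogonal in $L^2$ and have mean squares $(n\tau^2)^kk!\|F_k\|_F^2$. As $\sum_kk!\|F_k\|_F^2\le2$, we get $\|Y_\Phi-F_ng\|_{L^2}=O(\tau)$. The same holds for $\Psi$, and for $g'$.

Outside an event of probability $O(d)e^{-\Omega(\tau^{-2})}$, all the vectors involved lie in the cube. There, $|\ip{Y_\Phi}{Y'_\Phi}-\ip{Y_\Psi}{Y'_\Psi}|\le\delta\tau^{-2n}=\tau$. The exceptional event contributes $O(\tau)$ by H\"older's inequality, because $F_ng$ and $G_ng$ have bounded fourth moments. Finally, $\tau=O(\alpha^8)$.
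\end{proof}

Taking $g'=g$ gives $n!\|F_n\|_F^2=\Pr_p[|\mathbf h|=n]+o(1)$, since the indices defining $q$ collide with probability $O(1/d)$. Also $\|\Phi_0\|^2=q_0+o(1)$ and $\E\|\Phi\|^2=1+o(1)$. So the tail $\Phi_{>D}=\Phi-\Phi_0-\sum_{n\le D}F_n\Xi_n$ satisfies
\begin{equation}\label{eq:tail}
\E\|\Phi_{>D}\|^2\le C_\kappa/D^2+o(1).
\end{equation}

The next lemma shows that the parts of degree two or more are spread over many more than $d$ directions. It uses an encoding argument, in the spirit of lower bounds for dimension reduction \cite{larsen}.

\begin{lemma}[Spreading]\label{l:spread}
For $1\le k\le n$ and $t\ge1$, the $t$ largest eigenvalues of $\Gamma_k(F_n)$ have sum $O(\alpha^8+(t/d)^k)$. In particular, for $k\ge2$, the $r$ largest have sum $O(\alpha^8)$ and all the others are $O(\alpha^4/d)$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_t$ be these eigenvalues, with orthonormal eigenvectors $f_1,\dots,f_t$. Put $\bar g=g_1\otimes\dots\otimes g_k$. Each $\ip{f_l}{\bar g}$ has variance one and bounded fourth moment, so it can be rounded to $O(1)$ values with mean-square error at most $1/2$. The $t$ rounded values partition the probability space into $e^{O(t)}$ cells. Let $\mu$ be the conditional mean of $\bar g$ given its cell. Then $\E\ip{f_l}{\mu}^2\ge1/2$ for each $l$.

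Form $g'$ by resampling $(g_1,\dots,g_k)$ within its cell and keeping the other factors. Then
\[
\E\ip{F_ng}{F_ng'}=\E\ip{\mu}{\Gamma_k(F_n)\mu}\ge\tfrac12\sum_{l\le t}\lambda_l,
\qquad
\E\ip{G_ng}{G_ng'}=O(d^{-k})\,\E\|\mu\|^2 .
\]
On a cell of probability $b$, H\"older's inequality and Fact~\ref{f:hyper} give $|\ip f\mu|\le b^{-1/u}u^{k/2}$ for every unit vector $f$ and every $u\ge2$. Choosing $u=2+\ln(1/b)$ gives $\|\mu\|^2\le e^2(2+\ln(1/b))^k$. There are $e^{O(t)}$ cells, so $\E\|\mu\|^2=O(t^k)$. Lemma~\ref{l:transfer} completes the proof.
\end{proof}

\begin{lemma}[Lipschitz Replacement]\label{l:lip}
There is a map $\Phi'$ with $\sup_x\|\Phi'(x)-\Phi(x)\|=O(d^{-c/2})$ whose coefficient maps $F_n'$ satisfy $\|\Gamma_k(F'_n)\|=O(1/d)$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
By \eqref{eq:cont}, $\Phi$ is $O(1)$-Lipschitz on a maximal $d^{-c/2}$-separated set. The metric $\dist$ is Euclidean, so Kirszbraun's theorem \cite{kirszbraun} extends this restriction to an $O(1)$-Lipschitz map $\Phi'$. It is uniformly close to $\Phi$ by \eqref{eq:cont}.

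Fix a unit vector $f\in V^{\otimes k}$ and a partition $[d]=J\sqcup J'$, with coordinate projectors $P_J,P_{J'}$ on $V$. The function $\varphi(x_J)=\ip{P_J^{\otimes k}f}{\Xi_k}$ has mean zero and mean square $O(1)$. Applying Fact~\ref{f:conc} to each scalar projection of $\Phi'$ gives $\|\E_{x_J}[\Phi'\varphi]\|=O(d^{-1/2})$ for every $x_{J'}$. Bessel's inequality in $x_{J'}$ then gives
\[
\|F_n'(P_J^{\otimes k}f\otimes P_{J'}^{\otimes(n-k)}\,\cdot\,)\|_F=O(d^{-1/2}).
\]
The map $F'_n$ vanishes on entries with a repeated coordinate. For a uniformly random partition, therefore, $F_n'=2^n\,\E\,F_n'(P_J^{\otimes k}\otimes P_{J'}^{\otimes(n-k)})$. Hence $\ip f{\Gamma_k(F_n')f}=\|F_n'(f\otimes\cdot)\|_F^2=O(1/d)$.
\end{proof}

The map $\Phi'$ is a realization with error $O(d^{-c/2})$, so Lemma~\ref{l:spread} applies to it. It appears only in the analysis.

The algorithms use only $F_s\tp F_s$ and $F_s\tp(z-\Phi_0)$. Each entry of these is an average of the accessible inner products against bounded known functions. Polynomially many samples estimate all entries to within $d^{-10}$, with probability $1-e^{-d}$. Errors of this size are absorbed by the bounds below, so we suppress them.

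In each of the next two subsections we prove the following statement.
\begin{quote}
$(\ast)$ For every $\epsilon>0$ there are constants $D$ and $\zeta'>0$ and a set $\mathcal G\subseteq\T^d$ of measure at least $1/2$ such that the algorithm reaches accuracy $\epsilon$ whenever $x\in\mathcal G$ and $\|z-\Phi(x)\|\le\zeta'$.
\end{quote}

\subsection{Inversion for Order One}

Let $M=F_1\tp F_1$ and $N=G_1\tp G_1$. We have $Ne_{j,h}=q_{he_j}e_{j,h}$ and $\|N\|\le1/d$. For the harmonic $h$ in the theorem, $q_{he_j}\ge p((h))/d$.

Let $P$ project onto the eigenvectors of $M$ with eigenvalue at most $2/d$. The attacker computes $v=PF_1\tp(z-\Phi_0)$ and chooses $\hat x_j$ so that $h\hat x_j$ is the argument of the coefficient of $e_{j,h}$ in $v$.

Lemma~\ref{l:transfer} with $g'=Qg$, for all orthogonal $Q$, gives $\|M-N\|_1=O(\alpha^8)$. Since $\Tr(I-P)N\le\frac12\Tr(I-P)M$, it follows that $\Tr(I-P)M=O(\alpha^8)$. Therefore
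\[
\|PM-N\|_F^2\le\|PM-N\|\,\|PM-N\|_1=O(\alpha^8/d).
\]
The map $PF_1\tp$ has norm at most $\sqrt{2/d}$ and rank at most $\nu d$. For $n\ge2$, Lemma~\ref{l:spread} bounds the sum of the $\nu d$ largest eigenvalues of $F_n\tp F_n$ by $O(\alpha^4)$, so $\|PF_1\tp F_n\|_F^2=O(\alpha^4/d)$. Now
\[
v-N\xi(x)=(PM-N)\xi(x)+\sum_{n=2}^DPF_1\tp F_n\Xi_n(x)+PF_1\tp\big(\Phi_{>D}(x)+z-\Phi(x)\big).
\]
By \eqref{eq:l2}, \eqref{eq:tail} and Markov's inequality, this has norm at most $C_\kappa(1/D+\zeta')/\sqrt d$ on a set of measure at least $1/2$. For a complex number $u$ and $q>0$,
\begin{equation}\label{eq:phase}
|e^{i\arg u}-e^{i\phi}|\le2|u-qe^{i\phi}|/q .
\end{equation}
Summing the squares over $j$ gives $1-\Re R_h(\hat x-x)\le C_\kappa(1/D+\zeta')^2$. This proves $(\ast)$.

\subsection{Inversion for Order Two}

Let $(h,h')$ be, up to order, a pattern of positive weight, and write $F=F_2$ and $G=G_2$. We identify $V\otimes V$ with matrices. For the ideal map, $G\tp\Psi(x)$ contains a rank-one signal of norm $\Theta(1/d)$.

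A direct spectral method fails for other realizations. For a set $J$ of $\sqrt d$ coordinates, append the feature $d^{-0.6}(P_J\xi)^{\otimes2}$. The kernel changes by only $O(d^{-0.2})$, but $F\tp\Phi(x)$ gains an eigenvalue of order $d^{-0.7}$. Algorithm~\ref{alg:two} therefore adds two safeguards to a trace-norm relaxation in the style of \cite{phaselift}: a projection, and a norm constraint in feature space.

The projection adapts a known use of Grothendieck's inequality, in which a few rows and columns are removed to control an operator norm \cite{llv}. A related noncommutative argument appears in \cite{bannink}.

\begin{lemma}[Filter]\label{l:filter}
From $F\tp F$ one can compute in polynomial time a projector $P$ on $V$ of corank $O(\alpha d)$ such that $\tilde F=F(P\otimes P)$ satisfies
\begin{gather}
\|F-\tilde F\|_F^2=O(\alpha),\qquad\|\Gamma_1(\tilde F)\|=O(1/(\alpha d)),\label{eq:filter1}\\
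|\ip{F\tp F-G\tp G}{B\otimes B'}|=O(\alpha^7/d)\,\|B\|_F\|B'\|_F\quad\text{if }B=PBP,\ B'=PB'P.\label{eq:filter2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\beta(B,B')=\ip{F\tp F-G\tp G}{B\otimes B'}$. Lemma~\ref{l:transfer} with $g'=Qg_1\otimes Q'g_2$ shows that $\beta=O(\alpha^8)$ on pairs of orthogonal matrices. By Fact~\ref{f:ncg} there are a constant $C$ and a matrix $\sigma\succeq0$ of trace one such that, for all $B,B'$,
\[
|\beta(B,B')|\le C\alpha^8\big(N_\sigma(B)^2+\|B\|_F^2/d\big)^{1/2}\big(N_\sigma(B')^2+\|B'\|_F^2/d\big)^{1/2}.
\]
This says that the block matrix with diagonal blocks $C\alpha^8(\sigma\otimes I+I\otimes\sigma+I/d)$ and off-diagonal block $\beta$ is positive semidefinite. The condition is a semidefinite program in $\sigma$ with inverse-polynomial slack, so a solution can be found in polynomial time.

Let $P$ project onto the eigenvectors of $\sigma+\Gamma_1(F)$ with eigenvalue at most $1/(\alpha d)$. That matrix has trace $O(1)$, which bounds the corank. Both $P\sigma P$ and $P\Gamma_1(F)P\succeq\Gamma_1(\tilde F)$ have norm at most $1/(\alpha d)$. This gives \eqref{eq:filter2} and the second bound in \eqref{eq:filter1}. Finally, $\|F-\tilde F\|_F^2\le2\Tr(I-P)\Gamma_1(F)=O(\alpha)$ by Lemma~\ref{l:spread} with $k=1$.
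\end{proof}

We identify a complex $d\times d$ matrix $X$ with $\sum_{j,l}X_{jl}\,e_{j,h}\otimes e_{l,h'}$, and extend real inner products bilinearly.

\begin{algorithm}[h]
\caption{Inversion for Kernels of Order Two}\label{alg:two}
\textbf{Require:} Kernel access to $\Phi$ and $z$; a pattern $(h,h')$ of positive weight.\\
\textbf{Ensure:} An estimate $\hat x$ of $x$, modulo $2\pi/h$ and a common shift.
\begin{enumerate}
\item Estimate $F\tp F$ and $F\tp(z-\Phi_0)$, and compute $P$ as in Lemma~\ref{l:filter}.
\item Maximize $\Re\ip{z-\Phi_0}{\tilde FX}$, to within $1/d$, over the convex set
\[
\|X\|_F\le d,\qquad\|X\|_1\le2d,\qquad\|\tilde FX\|\le5 .
\]
\item Let $u$ be a leading left singular vector of the solution $\hat X$. Return $\hat x_j=(\arg u_j)/h$.
\end{enumerate}
\end{algorithm}

The last constraint ensures that a part of $z$ with small norm has little effect on the objective, whatever its structure. The other parts will be controlled in operator norm by the next two lemmas.

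In an orthonormal basis of the feature space, write $(\tilde FX)_a=\ip{A^a}{X}$. The matrices $A^a=PA^aP$ are symmetric, and $\sum_a(A^a)^2=\Gamma_1(\tilde F)$. We may choose the basis so that only finitely many are nonzero.

\begin{lemma}[Flattening Bounds]\label{l:flat}
For real rectangular matrices $Z^a$, put $\Gamma_{\rm row}=\sum_aZ^a(Z^a)\tp$ and $\Gamma_{\rm col}=\sum_a(Z^a)\tp Z^a$. Then $\|\sum_aA^a\otimes Z^a\|=O(\alpha^{3/2}/d)$ under either of these conditions:
\begin{enumerate}
\item[(a)] One of $\Gamma_{\rm row},\Gamma_{\rm col}$ has norm $O(\alpha^4/d)$.
\item[(b)] Both have norm $O(1/(\alpha d))$, and the $r$ largest eigenvalues of one of them have sum $O(\alpha^8)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Transposition exchanges the roles of rows and columns. Case (a) thus follows from \eqref{eq:cs1} and \eqref{eq:filter1}.

For (b), suppose that the eigenvalue condition holds for $\Gamma_{\rm row}$, and let $\Pi$ project onto its top $r$ eigenvectors. The matrix $\sum_a(Z^a)\tp\Pi Z^a$ has trace $O(\alpha^8)$. Let $\Pi'$ project onto its top $r$ eigenvectors, and split
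\[
Z^a=(I-\Pi)Z^a+\Pi Z^a(I-\Pi')+\Pi Z^a\Pi' .
\]
The first two families satisfy (a).

For the third, consider leading left and right singular vectors of $\sum_aA^a\otimes\Pi Z^a\Pi'$. They have Schmidt rank at most $r$, so their first tensor factors lie in subspaces $U,U'\subseteq PV$ of dimension at most $r$. We may therefore replace $A^a$ by its compression $\bar A^a=\Pi_UA^a\Pi_{U'}$.

The norm of $\sum_a\bar A^a\otimes\bar A^a$ is the maximum of $\ip{F\tp F}{B\otimes B'}$ over matrices $B$ on $U$ and $B'$ on $U'$ of unit Frobenius norm. By \eqref{eq:filter2} and \eqref{eq:ideal}, it is at most
\[
O(\alpha^7/d)+\|G\|^2\|B\|_1\|B'\|_1=O(\alpha^7/d+r/d^2)=O(\alpha^4/d).
\]
By \eqref{eq:cs1}, $\|\sum_a(\Pi Z^a\Pi')^{\otimes2}\|=O(1/(\alpha d))$. Inequality \eqref{eq:cs2} gives the claim.
\end{proof}

\begin{lemma}[Decomposition]\label{l:decomp}
There is a map $\Lambda$ into the feature space, with $\E\|\Lambda\|^2\le C_\kappa/D^2+o(1)$, such that the matrix
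\[
E(x)=\tilde F\tp\big(\Phi(x)-\Phi_0-\Lambda(x)\big)-G\tp G\,\Xi_2(x)
\]
has expected operator norm $o(1/d)$.
\end{lemma}

\begin{proof}
Obtain $Z_2$ from $\tilde F$, and $Z_n$ from $F'_n$ for $3\le n\le D$, by deleting the $r$ largest singular components. Each $Z_n$ is symmetric in its inputs. By Lemma~\ref{l:spread}, the deleted parts have squared Frobenius norm $O(\alpha^8)$, and $\|Z_n\|^2=O(\alpha^4/d)$. For $n=2$ we use here that the singular values of $\tilde F$ are at most those of $F$. Define
\[
\Lambda=\Phi-\Phi_0-\sum_{n=2}^DZ_n\Xi_n .
\]
We have $\|F_n-Z_n\|_F=o(1)$ for $2\le n\le D$, and $\|F_1\|_F=o(1)$ because the order is two. The bound on $\Lambda$ follows from \eqref{eq:l2} and \eqref{eq:tail}.

Put $\tilde G=G(P\otimes P)$, $T_2=\tilde F\tp Z_2-\tilde G\tp\tilde G$, and $T_n=\tilde F\tp Z_n$ for $n\ge3$. Then
\[
E=(\tilde G\tp\tilde G-G\tp G)\,\Xi_2+\sum_{n=2}^DT_n\Xi_n .
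\]
Since $\|\tilde G\tp\tilde G-G\tp G\|_F\le2\|G\|^2\|I-P\otimes P\|_F=O(\sqrt\alpha/d)$, the first term has expected Frobenius norm $o(1/d)$.

We claim that every flattening of every $T_n$ has norm $O(\alpha^{3/2}/d)$. The flattening of $\tilde F\tp Z_n$ along $I$ is $\sum_aA^a\otimes Z^a$, where $Z^a$ is the $a$th output of $Z_n$, arranged with the indices in $I$ as rows. Its Gram matrices are $\Gamma_{\rm row}=\Gamma_{|I|}(Z_n)$ and $\Gamma_{\rm col}=\Gamma_{n-|I|}(Z_n)$. There are three cases.
\begin{itemize}
\item Suppose $I=\emptyset$ or $I=[n]$. One Gram matrix is $Z_n\tp Z_n$, so Lemma~\ref{l:flat}(a) applies. For $n=2$, the corresponding flattening of $\tilde G\tp\tilde G$ has norm $O(d^{-3/2})$ by \eqref{eq:cs1} and \eqref{eq:ideal}.
\item Suppose $n\ge3$ and $0<|I|<n$. Since $Z_n\tp Z_n\preceq(F'_n)\tp F'_n$, Lemma~\ref{l:lip} bounds both Gram matrices by $O(1/d)$. One side has at least two indices, so Lemma~\ref{l:spread} supplies the eigenvalue condition of Lemma~\ref{l:flat}(b).
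\item Suppose $n=2$ and $|I|=1$. Write $T_2=(\tilde F\tp\tilde F-\tilde G\tp\tilde G)-\tilde F\tp(\tilde F-Z_2)$. By symmetry the two choices of $I$ give the same norm. For the first term, the required bound is \eqref{eq:filter2}. The Gram matrices of $\tilde F-Z_2$ have trace $O(\alpha^8)$ and are dominated by $\Gamma_1(\tilde F)$, so Lemma~\ref{l:flat}(b) handles the second term.
\end{itemize}

It remains to pass from Gaussian inputs to $\Xi_n$. Assign each coordinate independently and uniformly to one of $n$ sets $J_1,\dots,J_n$. Then
\[
\Xi_n=n^n\,\E_J\,[P_{J_1}\xi\otimes\dots\otimes P_{J_n}\xi],
\]
and for a fixed partition the $n$ factors are independent. Each factor is a sum of $\nu$ vectors, each of which has independent, symmetric, bounded entries. Apply the triangle inequality, the contraction principle and Jensen's inequality to one factor at a time. This gives
\[
\E\|T_n\Xi_n\|=O(1)\,\E\|T_n(g_1\otimes\dots\otimes g_n)\| .
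\]
By Fact~\ref{f:nck}, the right side is $O(\alpha^{3/2}\log^{D/2}d)/d=o(1/d)$.
\end{proof}

We now prove $(\ast)$ for Algorithm~\ref{alg:two}. Let $X^*_{jl}=e^{i(hx_j+h'x_l)}$ for $j\ne l$, with zero diagonal. Then $\|X^*\|_F\le d$ and $\|X^*\|_1\le2d$. The matrix $X^*$ is a coordinate projection of $\Xi_2(x)$, so $\E\|\tilde FX^*\|^2\le2\|F\|_F^2\le2$. By Markov's inequality, there is a set $\mathcal G$ of measure at least $1/2$ on which
\[
\|\tilde FX^*\|\le4,\qquad\|\Lambda(x)\|\le C_\kappa/D,\qquad\|E(x)\|=o(1/d).
\]
In particular, $X^*$ is feasible there.

The weight $q=q_{he_j+h'e_l}$ is the same for all $j\ne l$, and $q\ge1/(C_\kappa d^2)$. Orthogonality of the Fourier coefficients of $\Psi$ gives
\[
\ip{G\tp G\,\Xi_2(x)}{X}=\frac q2\sum_{j,l}\overline{X^*_{jl}}\,X_{jl}.
\]
For $x\in\mathcal G$ and feasible $X$, this differs from $\ip{z-\Phi_0}{\tilde FX}$ by at most
\[
5(\|\Lambda(x)\|+\zeta')+2d\,\|E(x)\|\le C_\kappa(1/D+\zeta').
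\]
Comparing the objective at $\hat X$ and at $X^*$, and using $\|\hat X\|_F^2\le d^2=\|X^*\|_F^2+d$, yields
\[
\|\hat X-X^*\|_F^2\le C_\kappa(1/D+\zeta')\,d^2 .
\]
Thus $\hat X/d$ is within $C_\kappa(1/D+\zeta')^{1/2}$ of a rank-one matrix of norm one with left singular vector $d^{-1/2}(e^{ihx_j})_j$. The vector $u$ is within a comparable distance of that singular vector, up to a phase. By \eqref{eq:phase}, $1-|R_h(\hat x-x)|\le C_\kappa(1/D+\zeta')$. This proves $(\ast)$.

\subsection{Amplification and Side Information}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Apply $(\ast)$ with accuracy $\epsilon/2$, and put $\zeta=\zeta'/2$. The set $\mathcal G$ depends only on $\Phi$ and on the projector $P$, which is computed independently of $x$. By Fact~\ref{f:conc}, for any constant $t>0$, all but an $e^{-\Omega(d)}$ fraction of inputs $x$ lie within distance $t$ of some $x'\in\mathcal G$. For small $t$, \eqref{eq:cont} gives $\|z-\Phi(x')\|\le\zeta'$, so the output has accuracy $\epsilon/2$ for $x'$. Finally, $|R_h(\hat x-x)-R_h(\hat x-x')|\le|h|t$, which is at most $\epsilon/2$ for small $t$.
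\end{proof}

Since the failure probability is exponentially small, the theorem also covers every input distribution with density at most $e^{o(d)}$ relative to the uniform one.

\begin{corollary}[Known Coordinates]\label{cor:hint}
Let $\kappa$ be a symmetric Fourier kernel of any order, let $h$ occur in a pattern of positive weight, and fix $c,\epsilon>0$ and $0<b<1$. Let $\Phi$ realize $\kappa$ with error $d^{-c}$, and let $x$ be uniform. Given kernel access to $\Phi$ and $\Phi(x)$, and the values of $x$ on a fixed set of $\lfloor bd\rfloor$ coordinates, a polynomial-time algorithm achieves $\Re R_h(\hat x-x)\ge1-\epsilon$ with probability $1-e^{-\Omega(d)}$.
\end{corollary}

\begin{proof}
Restrict $\Phi$ to inputs with the known values. Up to an additional error $O(1/d)$, the restriction realizes the kernel obtained by substituting $b+(1-b)R_{h'}$ for each $R_{h'}$. Its pattern distribution deletes each entry of $\mathbf h\sim p$ independently with probability $b$. The pattern $(h)$ then has positive weight, and Theorem~\ref{thm:attack} applies with $s=1$.
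\end{proof}

The random queries in this corollary are drawn from the restricted inputs, which an attacker who can run the encoding is able to do.

\section{Private Encodings for Kernels of Higher Order}\label{sec:private}

\subsection{Hardness Assumption and Construction}

\begin{assumption}[Sparse LPN over $\mathbb F_\ell$]\label{a:lpn}
There is $\gamma\in(0,1/2)$ for which the following holds. Draw a uniform secret $b\in\mathbb F_\ell^d$ and $\lceil d^{1+\gamma}\rceil$ independent linear forms, each with uniform nonzero coefficients on three distinct uniform coordinates. Publish the forms and their values at $b$, replacing each value by a uniform one with probability $d^{-\gamma}$. Every polynomial-size quantum circuit has advantage $o(1)$ in distinguishing this from the same forms with uniform values.
\end{assumption}

This is decisional sparse LPN with inverse-polynomial noise, taken against quantum circuits. Versions of it are used in \cite{alekhnovich,abw,dijl}. The known quantum speedup for planted noisy XOR is polynomial \cite{schmidhuber}.

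\begin{theorem}[Private Realization]\label{thm:private}
Let $\kappa$ be a symmetric Fourier kernel of order at least three. Suppose that Assumption~\ref{a:lpn} holds for a prime $\ell$ that divides no element of $H$. Then there is a random, public, classically computable feature map that realizes $\kappa$ with probability $1-o(1)$ and is private. Up to normalization and zero entries, it is the snapshot of a LASA circuit on $m\le d^{1+\gamma}$ qubits whose DLA has dimension $3m$ and whose partial derivatives all have variance $1/(4m^2)$ over uniform parameters.
\end{theorem}

For kernels built from $R_{\pm1}$, including all the examples above, one can take $\ell=2$.

The construction uses random Fourier features \cite{rahimi}, with a vanishing fraction of the phases corrupted. Set
\[
a=\gamma/4,\qquad m=\lceil d^{1+a}\rceil,\qquad K=\lfloor d^a\rfloor,\qquad L=\lceil2\log_\ell d\rceil,
\]
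and let $\eta$ be the largest power of $\ell$ that is at most $d^{-2a}$.

\begin{algorithm}[h]
\caption{Private Encoding}\label{alg:enc}
\textbf{Public setup:} Independently for each $k\in[m]$, draw $\mathbf h\sim p$. If $|\mathbf h|\le K$, form $w_k\in\Z^d$ by placing its entries on distinct uniform coordinates. Otherwise put $w_k=0$.\\
\textbf{Require:} An input $x\in\T^d$.
\begin{enumerate}
\item Put $\bar x_j=\lfloor\ell^Lx_j/2\pi\rfloor\in\Z_{\ell^L}$.
\item Use the later base-$\ell$ digits of $x/2\pi$ as coins to generate independent $n_{k,t}$ for $k\in[m]$ and $t\in[L]$. Each is uniform in $\{0,\dots,\ell-1\}$ with probability $\eta$, and zero otherwise. If more than $2L\eta m$ of them are nonzero, set all of them to zero.
\item Put $\psi_k=w_k\cdot\bar x+\sum_t\ell^{L-t}n_{k,t}\bmod\ell^L$ if $w_k\ne0$, and $\psi_k=0$ otherwise.
\item With $\phi_k=2\pi\psi_k/\ell^L$, return $\Phi(x)=m^{-1/2}(\cos\phi_k,\sin\phi_k)_{k\in[m]}$.
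\end{enumerate}
\end{algorithm}

Step 2 uses polynomially many digits of $x$ so that $\Phi$ is a deterministic function. A client can use private coins instead, with the same analysis.

\subsection{Accuracy, Trainability and Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
\emph{Accuracy.} The law of $w_k$ is within $O(K^{-2}+1/d)$ of $q$ in total variation. Apply Hoeffding's inequality on a grid of mesh $d^{-2}$, which has $e^{O(d\log d)}$ points, and use $\sum_j|(w_k)_j|=O(K)$ between grid points. With probability $1-o(1)$,
\[
\sup_{t\in\T^d}\Big|\frac1m\sum_k\cos(w_k\cdot t)-\kappa(t)\Big|=O(d^{-a/3}).
\]
For every pair of inputs, rounding changes the inner product by $O(K/\ell^L)$, and corruption changes it by $O(L\eta)$. So the realization error is $O(d^{-a/3})$.

\emph{Trainability.} Prepare qubit $k$ in the state $(|0\rangle+e^{i\phi_k}|1\rangle)/\sqrt2$. Apply $R_Z(\theta_k)$ and then $R_Y(\theta'_k)$, and measure $O=\frac1m\sum_kX_k$. The DLA is $\mathfrak{su}(2)^{\oplus m}$ and contains $iO$. The snapshot is proportional to the list of Bloch vectors $(\cos\phi_k,\sin\phi_k,0)$. The output is
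\begin{equation}\label{eq:model}
y_\theta(x)=\frac1m\sum_k\cos\theta'_k\,\cos(\phi_k+\theta_k),
\end{equation}
so each partial derivative has variance $1/(4m^2)$ for every $x$.

\emph{Privacy.} Discard the zero rows $w_k$, which carry no information. Append $m$ test rows, each with independent signs $\pm1$ on three distinct uniform coordinates, and give them values $\psi_k$ by the same rule with fresh noise. The reset in Step 2 of Algorithm~\ref{alg:enc} has probability $o(1)$ and may be ignored. We proceed in three steps.

\emph{Step 1: equations with prescribed patterns.} We claim that for these rows, the values $w_k\cdot b\bmod\ell$, each replaced by a uniform value with probability $\eta$, are indistinguishable from uniform. We generate them from the samples of Assumption~\ref{a:lpn} by adding equations that share a variable.

Order the three terms of each sample at random. Sort the samples into buckets by their first coordinate and the ratio of their second coefficient to their first. To produce a pattern $(h_1,\dots,h_n)$ with $3\le n\le K$, start from the identity $h_1b_{j_1}-h_1b_{j_1}=0$ with $j_1$ uniform. Suppose the current form is
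\[
h_1b_{j_1}+\dots+h_tb_{j_t}+c'b_{j'}.
\]
Take an unused sample from the bucket $(j',-h_{t+1}/c')$, scale its first coefficient to $-c'$, and add it. This cancels the last term, creates $h_{t+1}b_{j_{t+1}}$, and leaves a new last term with a uniform nonzero coefficient. After $n-2$ additions, accept if the last coefficient is $h_n$ and the $n$ coordinates are distinct. Otherwise start again.

An attempt succeeds with probability $(1-o(1))/(\ell-1)$. By symmetry, the accepted coordinates form a uniform tuple of distinct indices. With probability $1-o(1)$, all the rows need $O(m)$ attempts in total. An attempt uses any given bucket at most $K$ times, and at most $K/d$ times in conditional expectation. Chernoff bounds show that every bucket is used $O(d^{2a})$ times and contains $\Omega(d^{4a})$ samples, with probability $1-o(1)$. Hence no bucket runs out.

The accumulated noise of an equation has the form ``uniform with a known probability at most $Kd^{-\gamma}\le\eta$, and zero otherwise.'' We add independent noise to raise this probability to $\eta$. Different rows use disjoint samples, and uniform input values give uniform output values. This proves the claim.

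\emph{Step 2: one digit at a time.} Let $\mathcal H_t$ be the distribution of the rows together with the values $\psi_k+\ell^{L-t}U_k$, where the $U_k$ are independent and uniform in $\Z_{\ell^t}$. Thus $\mathcal H_0$ is the real distribution.

Write $\bar x=x'+\ell^{L-t}b$, with $x'$ uniform in $\Z_{\ell^L}^d$ and $b$ independent and uniform in $\{0,\dots,\ell-1\}^d$. Given values $v_k\in\mathbb F_\ell$ from Step 1, a simulator samples $x'$, the other noise digits and uniform $U'_k\in\Z_{\ell^{t-1}}$. It outputs
\[
w_k\cdot x'+\sum_{t'\ne t}\ell^{L-t'}n_{k,t'}+\ell^{L-t}(v_k+\ell U_k')\pmod{\ell^L}.
\]
If $v_k=w_k\cdot b+n_{k,t}\bmod\ell$, the result has distribution $\mathcal H_{t-1}$. If the $v_k$ are uniform, it has distribution $\mathcal H_t$. Hence $\mathcal H_0$ and $\mathcal H_t$ are indistinguishable for each fixed $t$.

\emph{Step 3: testing an estimate.} Fix $h\ne0$, and choose $t$ with $\ell^t\nmid h$. Run the attacker on the encoding rows and their exact values to obtain $\hat x$. Then compute
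\[
Y=\frac1m\sum_{\text{test rows }k}\exp\big(ih(w_k\cdot\hat x-2\pi\psi_k/\ell^L)\big).
\]
Under $\mathcal H_t$, the variables $U_k$ make the summands conditionally independent with mean zero, so $\E|Y|^2\le1/m$. Under $\mathcal H_0$, given $x$ and $\hat x$, the summands are independent with mean $(\Re R_h(\hat x-x))^3+o(1)$.

Suppose that $|\Re R_h(\hat x-x)|\ge\epsilon$ with probability at least $\epsilon$ for infinitely many $d$. Then the test $|Y|\ge\epsilon^3/2$ has advantage at least $\epsilon-o(1)$ for those $d$, contradicting Step 2. Adding $\pi/(2h)$ to every coordinate of $\hat x$ gives the same conclusion for the imaginary part. Thus $R_h(\hat x-x)\to0$ in probability.
\end{proof}

The protection is computational. For $\kappa=S^3$, any $y$ with $\Phi(y)=\Phi(x)$ satisfies $\dist(x,y)=d^{-\Omega(1)}$, so the snapshot nearly determines the input.

\section{Discussion}\label{sec:discussion}

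\subsection{Connections between Kernels, Trainability and Privacy}

Theorems~\ref{thm:attack} and~\ref{thm:private} combine into a classification.

\begin{corollary}[Dichotomy]
Let $\kappa$ be a symmetric Fourier kernel, and suppose that Assumption~\ref{a:lpn} holds for a prime dividing no element of $H$. The following are equivalent:
\begin{enumerate}
\item $\kappa$ has a private realization, classical or quantum;
\item $\kappa$ has a private realization that is classically computable;
\item $\kappa$ has order at least three.
\end{enumerate}
\end{corollary}

Within this class, and against quantum attackers, there is therefore no quantum privacy advantage. If the kernel has order at most two, neither high frequencies nor hardness of classical simulation stops an attacker with kernel access. The dimension of the feature space is also irrelevant. In particular, if the normalized gradient map of a circuit realizes such a kernel, Theorem~\ref{thm:attack} applies to the gradient directly, whatever the size of the DLA.

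Trainability, on the other hand, is compatible with privacy. The circuit of Theorem~\ref{thm:private} has a polynomial DLA and no barren plateau. By \eqref{eq:model}, it can express every function $\sum_l\lambda_l\ip{\Phi(x)}{\Phi(x^{(l)})}$ with $\sum_l|\lambda_l|\le1$. It therefore uniformly approximates the corresponding kernel machines for $\kappa$. Its privacy proof gives the attacker a complete classical description of the encoded state. So the guarantee covers gradients of the model output from polynomially many rounds, at parameters chosen by the attacker.

\subsection{Limitations and Future Directions}\label{sec:future}

The attack needs approximation on \emph{all} pairs. If accuracy is required only with high probability for each fixed pair, a small number of quantized random features suffices, and these hide $x$ simply by discarding information. An intermediate requirement, that violating pairs be hard to find, remains to be studied.

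Our attack reaches any fixed mean-square accuracy on all but exponentially few inputs. This differs from the strong breach of \cite{heredge}, which asks for arbitrary Euclidean accuracy in time polynomial in its inverse. For kernels with several harmonics, we also do not determine everything that leaks beyond the harmonics in the shortest patterns.

Our privacy guarantee concerns coordinatewise reconstruction of one uniform input. It is not differential privacy, since anyone can test a guess for $x$ against a public encoding. Corollary~\ref{cor:hint} shows that some restriction on side information is unavoidable. Classifications for correlated data, and for kernels without permutation symmetry, are open.

\section{Conclusion}\label{sec:conclusion}

For symmetric Fourier kernels, uniform inputs and uniform approximation, the order of the kernel decides whether a private encoding exists. At order one or two, kernel access suffices to invert every realization. At order three or more, sparse LPN yields a private realization by a trainable circuit. A designer who wants input privacy in this setting must first choose a kernel with no linear or quadratic term, because no choice of encoding can hide those terms afterwards.

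\end{document}
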